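# The multi-armed bandit problem with covariates and limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem with covariates in $[0,1]^d$ when only $S$ bits can be carried from one round to the next. As in the work of Perchet and Rigollet, the covariates have a density bounded above and below, the mean rewards are $\beta$-Hölder, and a margin condition with parameter $\alpha$ holds. We assume that $\alpha\beta\le1$ and that the margin constant is not too small. For fixed $K$, we prove that the regret of their Adaptively Binned Successive Elimination (ABSE) policy cannot be attained with fewer than order $n^{d/(2\beta+d)}\log n$ bits, which is what ABSE uses. We then determine, up to logarithmic factors, the minimax regret as a function of the horizon $n$, of $K$, of $S$ and of the probability that the best arm is tied. (If $\alpha\beta=d$, we need $S$ to be at least polylogarithmic.) There are three regimes. The intermediate one is caused by ties, and in its interior our bounds match up to constants for fixed $K$. The upper bounds come from a new policy called Scanning Successive Elimination (SSE).

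## 1. Introduction

Robbins [13] posed the multi-armed bandit problem, and soon afterwards [14] asked what remains possible for an operator who cannot remember the whole past. Without covariates, little is lost. A constant number of counters is enough to come within a logarithmic factor of the optimal regret [9], and logarithmic memory also suffices for Lipschitz bandits [20]. Memory does become an obstacle when the number of batches is limited as well [7, 10].

Covariates were introduced in [18], and treated nonparametrically in [19] and [12]. For $\beta$-Hölder mean rewards on $[0,1]^d$ and a margin parameter $\alpha$, Perchet and Rigollet [11, Theorem 5.1] proved that the ABSE policy has expected regret at most

$$
Cn\Big(\frac{K\log K}{n}\Big)^{\gamma},\qquad \gamma=\frac{\beta(1+\alpha)}{2\beta+d}. \tag{1.1}
$$

When $\alpha\beta\le 1$, the order in $n$ is optimal [12]. The policy is built on the observation that a regular partition into about $n^{d/(2\beta+d)}$ bins is wasteful on easy problems, and it refines a bin only when several arms remain plausible there. Indeed, the margin condition confines the difficult decisions to about $n^{(d-\alpha\beta)/(2\beta+d)}$ bins. One may therefore hope to attain (1.1) with a data structure of this smaller size.

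We show that this is impossible, and we quantify what a smaller memory costs. The obstruction is a detail of the margin condition in [11]: it puts no limit on the set where the best arms are exactly tied. Choosing between tied arms causes no regret. However, the operator has to search that set for small regions where one arm is better, and cannot choose where the next covariate falls.

Let $\tau$ bound the probability that the best arm is tied, so that the class of [11] corresponds to $\tau=1$. Assume that $\alpha\beta\le1$ and that the margin constant exceeds an explicit threshold. We prove three results.

1. **The memory of ABSE is optimal.** For fixed $K$ and $\tau=1$, every policy with regret $O(n^{1-\gamma})$ needs $\Omega(n^{d/(2\beta+d)}\log n)$ bits. This is one full counter for each bin of the regular partition, and it matches ABSE up to a constant (Corollary 4.1).

2. **The whole trade-off.** For $n\ge K\vee3$, the minimax regret with $S$ bits is $nH^{\beta(1+\alpha)}$ up to logarithmic factors, where
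$$
H=\max\Big\{\Big(\frac Kn\Big)^{\frac1{2\beta+d}},\ \Big(\frac{\tau K}{nS}\Big)^{\frac1{2\beta+2d}},\ S^{-\frac1{d-\alpha\beta}}\Big\}. \tag{1.2}
$$
If $\alpha\beta=d$, the last term is omitted and $S$ must be at least polylogarithmic in $n$. When the second or third term is the largest, observing the rewards of all $K$ arms gains at most logarithmic factors (Corollary 5.1).

3. **The exact order in the intermediate regime.** Fix $K$ and $\tau>0$, and let $S$ be a power of $n$ for which the second term of (1.2) has the strictly largest order. The minimax regret is then of order exactly $n(\log n/(nS))^{\beta(1+\alpha)/(2\beta+2d)}$ (Corollary 5.2).

For example, take $K=2$ and $\alpha=\beta=1$, and ignore logarithmic factors in the regret. In dimension $d=2$ the minimax regret is as follows.

| | $S\le n^{1/5}$ | $n^{1/5}\le S\le n^{1/4}$ | $n^{1/4}\le S\le n^{1/2}$ | $S\ge n^{1/2}$ |
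|---|---|---|---|---|
| no ties ($\tau=0$) | $n/S^2$ | $n/S^2$ | $n^{1/2}$ | $n^{1/2}$ |
| class of [11] ($\tau=1$) | $n/S^2$ | $n^{2/3}S^{-1/3}$ | $n^{2/3}S^{-1/3}$ | $n^{1/2}$ |

In dimension $d=1$, polylogarithmic memory gives regret $n^{1/3}$ without ties, but only $n^{1/2}$ in the class of [11].

We know of no earlier memory lower bound for this model, although limits on the number of batches have been studied [8]. Our hard instances are built from the bumps of [2, 12], and the dependence on $K$ with unlimited memory follows [3]. The idea that a small memory must be shared among many candidate locations of a sparse signal comes from [15, 16, 4]. To gain the factor $\log n$, we count information at all time scales at once, as Braverman, Garg and Woodruff [5] did for the coin problem. The SSE policy combines the adaptive binning of [11], the treatment of arms one at a time in [9, 1], and Wald's sequential tests [17].

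## 2. An information bound for static streams

This section involves no covariates. It bounds what a small memory can learn about a slight bias in one of many coordinates.

Let $\xi_1,\dots,\xi_U$ be finite vectors, called *units*, with entries in $\{-1,1\}$. All entries are independent under $\mathbb P$. Each entry is attached to at most one *coordinate* in a finite set $\mathcal Z$, and attached entries have mean zero. A unit has at most $k$ entries attached to any given coordinate.

Under $\mathbb P^z$ the entries are still independent. Those attached to $z$ have means in $[0,\varepsilon]$, and the others keep their law.

A *memory* is a sequence $V^u=\Phi_u(V^{u-1},\xi_u)\in\{0,1\}^S$, where $V^0$ and the maps $\Phi_u$ are deterministic. Let $\mathsf K_z$ be the Kullback–Leibler divergence of the law of $V^U$ under $\mathbb P$ from its law under $\mathbb P^z$.

**Theorem 2.1.** *For every integer $J\ge0$ such that $2^Jk\varepsilon\le1/2$,*
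$$
\sum_{z\in\mathcal Z}\mathsf K_z\le 512\,k\varepsilon^2(U+2^J)\,\frac{S}{J+1}.
$$

The case $J=0$ is the familiar type of bound. The factor $1/(J+1)$ expresses that the same $S$ bits must record the past at $J+1$ different time scales.

*Proof.* Extend the stream by empty units, with $V^u=V^0$ for $u\le0$ and $V^u=V^U$ for $u>U$. Let $\mathcal F_u$ be generated by the units up to $u$. Expectations and mutual informations are taken under $\mathbb P$.

Define the windows $A_{u,0}=\{u\}$ and $A_{u,r}=\{v:u-2^r<v\le u-2^{r-1}\}$ for $r\ge1$. Let $\xi_{u,r}$ collect the entries of the units in $A_{u,r}$, and let $\xi^z_{u,r}$ collect those attached to $z$. Put
$$
I_{u,r}=I(V^u;\xi_{u,r}\mid\mathcal F_{u-2^r}),\qquad I^z_{u,r}=I(V^u;\xi^z_{u,r}\mid\mathcal F_{u-2^r}).
$$
Independence of the entries, and the chain rule applied from the oldest window to the newest, give respectively
$$
\sum_z I^z_{u,r}\le I_{u,r},\qquad \sum_{r=0}^J I_{u,r}\le S. \tag{2.1}
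$$

Fix $z$ and $u$, and let $\Lambda_r$ be the likelihood ratio of $\mathbb P^z$ to $\mathbb P$ on the window $A_{u,r}$. It is a product of at most $2^rk$ factors $1+a\xi$, where $\xi$ is an entry and $0\le a\le\varepsilon$. Any product of at most $2^Jk$ such factors lies in $[1/2,2]$. Hence changing one entry changes $\Lambda_r$ by at most $4\varepsilon$, and the bounded differences inequality gives
$$
\log\mathbb E e^{y(\Lambda_r-1)}\le 2^{r+1}k\varepsilon^2y^2\qquad(y\in\mathbb R).
$$
By the Donsker–Varadhan formula, every law $Q$ for $\xi^z_{u,r}$ then satisfies $(\mathbb E_Q\Lambda_r-1)^2\le 8\cdot2^rk\varepsilon^2\,\mathrm{KL}(Q,\mathbb P)$. Taking for $Q$ the conditional law given $V^u$ and $\mathcal F_{u-2^r}$, we obtain
$$
\big\|\mathbb E[\Lambda_r-1\mid V^u,\mathcal F_{u-2^r}]\big\|_2^2\le 8\cdot 2^rk\varepsilon^2I^z_{u,r}. \tag{2.2}
$$

Now fix $j\le J$. Under both $\mathbb P$ and $\mathbb P^z$, the memory observed every $2^j$ units is a Markov chain. For the step ending at $u$, the ratio of the two transition probabilities is
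$$
\lambda_u=\mathbb E\Big[\prod_{r=0}^j\Lambda_r\;\Big|\;V^u,V^{u-2^j}\Big]\ge\frac12 .
$$
Write $\prod_{r\le j}\Lambda_r-1=\sum_{r\le j}(\Lambda_r-1)\prod_{r<r'\le j}\Lambda_{r'}$. The last product is at most $2$, and both it and $V^{u-2^j}$ are $\mathcal F_{u-2^r}$-measurable. Therefore the triangle and Jensen inequalities, (2.2) and the Cauchy–Schwarz inequality yield
$$
\mathbb E(\lambda_u-1)^2\le32k\varepsilon^2\Big(\sum_{r\le j}2^{r/2}\sqrt{I^z_{u,r}}\Big)^2\le128k\varepsilon^2\,2^{j/2}\sum_{r\le j}2^{r/2}I^z_{u,r}. \tag{2.3}
$$
Since $\mathbb E\lambda_u=1$ and $y-1-\log y\le(y-1)^2$ for $y\ge1/2$, this also bounds $\mathbb E[-\log\lambda_u]$.

Each residue class modulo $2^j$ in $\{1,\dots,U+2^j-1\}$ ends at an index $u\ge U$. By data processing and the chain rule, $\mathsf K_z$ is at most the sum of $\mathbb E[-\log\lambda_u]$ over that class. Average over the $2^j$ classes, sum over $z$, and use (2.1) and (2.3):
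$$
\sum_z\mathsf K_z\le128k\varepsilon^2\sum_{u=1}^{U+2^J}\sum_{r\le j}2^{(r-j)/2}I_{u,r}.
$$
Finally, average over $j=0,\dots,J$. The result follows from $\sum_{j\ge r}2^{(r-j)/2}\le4$ and the second inequality in (2.1). ∎

## 3. Bandit with covariates and limited memory

### 3.1. Machine and game

A machine generates i.i.d. vectors $(X_t,Y_t^{(1)},\dots,Y^{(K)}_t)$, with $K\ge2$. The covariate $X_t\in\mathcal X=[0,1]^d$ has a law $P_X$ whose density lies between $\underline c>0$ and $\bar c$. The rewards lie in $[0,1]$ and have conditional means $f^{(i)}(X_t)$. Write $f^\star=\max_if^{(i)}$ and $g^{(i)}=f^\star-f^{(i)}$.

An *$S$-bit policy* has a state $V_t\in\{0,1\}^S$, with $V_0$ fixed, and a random seed $\omega$ independent of the machine. At time $t$ it pulls an arm and updates its state:
$$
\pi_t=\Psi_t(V_{t-1},X_t,\omega),\qquad V_t=\Phi_t\big(V_{t-1},X_t,Y_t^{(\pi_t)},\omega\big).
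$$
The maps $\Psi_t$ and $\Phi_t$ are arbitrary measurable functions. Thus the clock, the seed and all computation within a round are free. In the *full information* game, $\Phi_t$ receives all $K$ rewards. The expected regret is $\mathbb E\sum_{t\le n}g^{(\pi_t)}(X_t)$.

### 3.2. Smoothness, margin and ties

Let $f^\sharp(x)$ be the largest of the values $f^{(i)}(x)$ strictly below $f^\star(x)$, or $f^\star(x)$ if there is none. Put $\mathcal W(\delta)=\{0<f^\star-f^\sharp\le\delta\}$. The first two conditions below are those of [11].

**Smoothness condition.** Each $f^{(i)}$ is $(\beta,L)$-Hölder for the Euclidean norm, where $\beta\in(0,1]$.

**Margin condition.** $P_X(\mathcal W(\delta))\le C_0\delta^\alpha$ for all $\delta\le\delta_0$, where $\alpha>0$ and $\delta_0\in(0,1)$.

**Tie condition.** The set where at least two arms attain $f^\star$ has $P_X$-probability at most $\tau\in[0,1]$.

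Let $\mathcal M_\tau$ be the resulting class. Let $\mathcal R_n(S,\tau)$ be the minimax expected regret over $\mathcal M_\tau$ among $S$-bit policies, and let $\mathcal R^{\rm full}_n(S,\tau)\le\mathcal R_n(S,\tau)$ be its full information counterpart.

Unless stated otherwise, constants depend only on $d,\alpha,\beta,L,C_0,\delta_0,\underline c,\bar c$, and not on $n,K,S,\tau$. We write $\overline{\log}\,x=\max(\log x,1)$. We repeatedly use that $g^{(i)}$ is $(\beta,2L)$-Hölder and that, for all $\delta>0$,
$$
\{0<g^{(i)}\le\delta\}\subset\mathcal W(\delta),\qquad P_X(\mathcal W(\delta))\le C\delta^\alpha. \tag{3.1}
$$

## 4. Lower bounds on the regret

Put $\kappa=\min(L,1)/4$ and $C_*=(1+4d)(2/\kappa)^\alpha$.

**Theorem 4.1.** *Assume that $\alpha\beta\le1$ and $C_0\ge C_*$. Let $S\ge1$, and let $h\in(0,1]$ satisfy at least one of the following:*

- *(a) $nh^{2\beta+d}\le K$;*
- *(b) $\alpha\beta<d$ and $Sh^{d-\alpha\beta}\le1$;*
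- *(c) $nSh^{2\beta+2d}\le K(\tau+h^{\alpha\beta})\,\overline{\log}(1/h)$.*

*Then $\mathcal R_n(S,\tau)\ge c\,nh^{\beta(1+\alpha)}$. In cases (b) and (c), the same bound holds for $\mathcal R_n^{\rm full}(S,\tau)$.*

In case (a) there are too few observations to resolve the scale $h$. In case (b) there are too few bits to write down a good decision rule. Case (c) is the main one: both resources may be sufficient separately, but too few bins can be watched at once.

The restriction $\alpha\beta\le1$ is that of the lower bound in [12]. Beyond it, with two arms, one arm is optimal everywhere [6].

**Corollary 4.1.** *Assume that $\alpha\beta\le1$ and $C_0\ge C_*$. For every $\Gamma>0$ there are $c_\Gamma,C_\Gamma>0$ with the following property. If $n\ge C_\Gamma K$ and $\mathcal R_n^{\rm full}(S,\tau)\le\Gamma n(K/n)^\gamma$, then*
$$
S\ge c_\Gamma\Big[\tau\Big(\frac nK\Big)^{\frac d{2\beta+d}}+\Big(\frac nK\Big)^{\frac{d-\alpha\beta}{2\beta+d}}\Big]\log\frac nK .
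$$

*Proof.* Take $h=\lambda(K/n)^{1/(2\beta+d)}$, where $\lambda\ge1$ satisfies $c\lambda^{\beta(1+\alpha)}>\Gamma$. For $C_\Gamma$ large we have $h\le1$ and $\log(1/h)\ge\log(n/K)/(4\beta+2d)$. By Theorem 4.1, condition (c) must fail, and this gives the claim. ∎

To compare with ABSE, round each reward $Y$ to a Bernoulli variable of mean $Y$. This leaves the functions $f^{(i)}$, and hence (1.1), unchanged. The policy then stores $O(K)$ integers of size $O(n)$ for each of at most $2^d(n/(K\log K))^{d/(2\beta+d)}$ bins. For fixed $K$ this is $O(n^{d/(2\beta+d)}\log n)$ bits, which Corollary 4.1 with $\tau=1$ shows to be optimal.

*Proof of Theorem 4.1.* We bound a Bayes risk from below, so we may fix the seed. Let $c_1\le1/e$ be a small constant, chosen at the end. Set $\rho=1/\lceil1/(c_1h)\rceil$ and $\varepsilon=\rho^\beta$, so that $c_1h/2\le\rho\le c_1h$.

*First part: The machines.* Let $P_X$ be uniform, and divide $\mathcal X$ into cubic bins of side $\rho$. Define
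$$
w_0=\rho\lceil\rho^{\alpha\beta-1}\rceil,\qquad q=\max\{1,\lfloor\tau/w_0\rfloor\},\qquad w=qw_0 .
$$
Then $\rho^{\alpha\beta}\le w_0\le2\rho^{\alpha\beta}$ and $w\le1$. The slab $\{x_1\le w\}$ consists of $N=w\rho^{-d}$ bins, which we split into $G=w_0\rho^{-d}$ groups of $q$ bins each. Note that
$$
G\ge\rho^{\alpha\beta-d},\qquad N\ge\tfrac13(\tau+\rho^{\alpha\beta})\rho^{-d}. \tag{4.1}
$$

If $q\ge2$, put $\mathcal A=\{1,\dots,K\}$ and $\iota=0$. If $q=1$, put $\mathcal A=\{2,\dots,K\}$ and $\iota=1$. For the $a$th group, let $\mathcal Z_a$ be the set of pairs $(B,i)$ with $B$ in the group and $i\in\mathcal A$. Draw $\theta_1,\dots,\theta_G$ independently: $\theta_a=0$ with probability $1/2$, and otherwise $\theta_a$ is uniform on $\mathcal Z_a$.

With $\varphi_B(x)=\operatorname{dist}(x,\mathbb R^d\setminus B)^\beta$, and sums taken over bins of the slab, define
$$
f^{(i)}_\theta(x)=\frac12+\kappa\!\!\sum_{B:\,(B,i)\in\{\theta_1,\dots,\theta_G\}}\!\!\varphi_B(x)+\kappa\,\mathbf 1(i=1)\Big[(x_1-w)_+^\beta+\frac\iota2\sum_B\varphi_B(x)\Big].
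$$
Given the covariate, the rewards are independent Bernoulli variables with these means.

We check that each such machine lies in $\mathcal M_\tau$. The function $f_\theta^{(i)}-1/2$ is a sum of nonnegative $(\beta,\kappa)$-Hölder functions that are positive on disjoint sets. It equals their maximum, and is therefore $(\beta,L)$-Hölder. Ties have probability zero if $q=1$, and at most $w\le\tau$ if $q\ge2$.

Outside the slab, $f^\star-f^\sharp=\kappa(x_1-w)^\beta$. Inside it, $f^\star-f^\sharp$ vanishes except on at most $G$ bins $B$, where it is at least $\kappa\varphi_B/2$. Hence, with $r=(2\delta/\kappa)^{1/\beta}$,
$$
P_X(\mathcal W(\delta))\le\min(1,r)+w_0\min(1,2dr/\rho)\le(1+4d)r^{\alpha\beta}=C_*\delta^\alpha ,
$$
where we used $\alpha\beta\le1$.

*Second part: Reduction to testing.* Fix $0\le t<n$. Let $Q_{a,z}$ be the law of $V_t$ given $\theta_a=z$, with the other groups drawn from the prior. Define
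$$
\Xi_t=\frac1{N|\mathcal A|}\sum_{a=1}^G\sum_{z\in\mathcal Z_a}\mathrm{TV}(Q_{a,0},Q_{a,z}).
$$
The state $V_t$ determines the rule $\psi:\mathcal X\to\{1,\dots,K\}$ used at time $t+1$. Let
$$
p_{B,i}=\int\varphi_B\mathbf 1(\psi=i)\Big/\int\varphi_B .
$$
These are functions of $V_t$ with $\sum_ip_{B,i}=1$, and $\int\varphi_B=c_2\rho^{d+\beta}$ by scaling.

If $\theta_a=(B,i)$, the regret of $\psi$ on $B$ is at least $\frac12\kappa c_2\rho^{d+\beta}(1-p_{B,i})$. If $\theta_a=0$, its regret on a bin $B$ of the group is at least $\frac12\kappa c_2\rho^{d+\beta}\iota(1-p_{B,1})$. For both values of $\iota$,
$$
\iota(1-p_{B,1})+\frac1{|\mathcal A|}\sum_{i\in\mathcal A}(1-p_{B,i})\ge\frac12 .
$$
Replacing $Q_{a,z}$ by $Q_{a,0}$ changes the expectation of $p_{B,i}$ by at most their total variation distance. So the Bayes regret at time $t+1$ is at least
$$
\tfrac14\kappa c_2\,G\rho^{d+\beta}\big(\tfrac12-\Xi_t\big).
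$$
By (4.1), it suffices to prove that $\Xi_t\le1/4$ for all $t<n$.

Let $\mathcal Z(\theta)$ be the union of the sets $\mathcal Z_a$ such that $\theta_a=0$. For $z\in\mathcal Z_a\subset\mathcal Z(\theta)$, obtain $\theta^z$ from $\theta$ by setting $\theta_a=z$. Let $\mathsf K_z(\theta)$ be the divergence of the law of $V_t$ under $\theta$ from its law under $\theta^z$. Convexity and Pinsker's inequality give
$$
\Xi_t^2\le\frac1{N|\mathcal A|}\,\mathbb E\sum_{z\in\mathcal Z(\theta)}\mathsf K_z(\theta). \tag{4.2}
$$
For $z=(B,i)$, the two machines differ only in the reward of arm $i$ on $B$. There $2Y^{(i)}-1$ has mean $0$ under $\theta$, and mean $2\kappa\varphi_B\le\varepsilon/2$ under $\theta^z$. Each observation of this reward contributes at most $\varepsilon^2$ to the divergence.

*Third part: Cases (a) and (b).* With bandit feedback, one arm is observed per round, so $\sum_z\mathsf K_z(\theta)\le\varepsilon^2nN\rho^d$. In case (a), (4.2) therefore gives $\Xi_t^2\le2n\rho^{2\beta+d}/K\le2c_1^{2\beta+d}$.

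For case (b), independence of the $\theta_a$ gives $\sum_aI(\theta_a;V_t)\le S$, whatever the feedback. Compare each $Q_{a,z}$ with the marginal law of $V_t$. The triangle and Pinsker inequalities bound the average of $\mathrm{TV}(Q_{a,0},Q_{a,z})$ over $z\in\mathcal Z_a$ by $\sqrt{2I(\theta_a;V_t)}$. Hence $\Xi_t^2\le2S/G\le2c_1^{d-\alpha\beta}$.

*Fourth part: Case (c).* We allow full information. If $n\rho^d\le1/\varepsilon$, then $\mathsf K_z(\theta)\le\varepsilon^2n\rho^d\le\varepsilon$, so that $\Xi_t^2\le c_1^\beta$. Assume from now on that $n\rho^d>1/\varepsilon$.

Let $k=\lceil\varepsilon^{-1/2}\rceil$, and let $J$ be the largest integer with $2^Jk\varepsilon\le1/2$. For $c_1$ small, $J\ge(\beta/4)\log(1/\rho)$.

Cut $\{1,\dots,t\}$ into blocks of length $\ell=\lfloor k\rho^{-d}/8\rfloor$, the last one possibly shorter. A block in which no bin receives more than $k$ covariates forms one unit. Any other block is cut into units of one round each. By the binomial tail bound, a block is of the second kind with probability at most $\rho^{-d}(e/8)^k$, which is less than $1/\ell$ for $c_1$ small. The number $U$ of units therefore satisfies $\mathbb EU\le2\lceil n/\ell\rceil$, and so
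$$
k(\mathbb EU+2^J)\le Cn\rho^d .
$$

Fix $\theta$ and condition on the covariates, whose law does not depend on $\theta$. The units are now deterministic sets of rounds. Take as entries the variables $2Y_l^{(i)}-1$, and attach such an entry to $(B,i)\in\mathcal Z(\theta)$ when $X_l\in B$. Theorem 2.1 applies. Averaging over the covariates, and using the convexity of the divergence, we get
$$
\sum_{z\in\mathcal Z(\theta)}\mathsf K_z(\theta)\le\frac{C\,nS\rho^{2\beta+d}}{\log(1/\rho)} .
$$
Together with (4.1), (4.2) and condition (c), this yields
$$
\Xi_t^2\le\frac{C\,nS\rho^{2\beta+2d}}{K(\tau+\rho^{\alpha\beta})\log(1/\rho)}\le Cc_1^{2\beta+2d-\alpha\beta},
$$
where $C$ does not depend on $c_1$. In every case $\Xi_t\le1/4$ once $c_1$ is small enough. ∎

## 5. Scanning Successive Elimination

Assume that $n\ge K\vee3$. Let $\mathcal B_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, called bins of level $j$. Put
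$$
\varepsilon_j=\max(1,2Ld^{\beta/2})\,2^{-j\beta},\qquad T_j=\big\lceil128\,\underline c^{-1}2^{j(2\beta+d)}\log n\big\rceil .
$$
On a bin of level $j$, each $g^{(i)}$ varies by at most $\varepsilon_j$. Let $\bar m$ be the largest $m\ge1$ with $KT_m\le n$, or $0$ if there is none.

The policy maintains an *incumbent* rule $\psi$, stored as a list $\mathcal L$ of bins labelled by arms. The value $\psi(x)$ is the label of the smallest listed bin containing $x$, or $1$ if there is none. The arms challenge $\psi$ one at a time. A second list $\mathcal E$ holds the bins on which the current challenger $i$ has been eliminated. A bin $B$ is *open* if it is not contained in a bin of $\mathcal E$ and $\psi$ is not identically $i$ on $B$.

A *test* with sign $s\in\{-1,1\}$ on a bin $B\in\mathcal B_j$ keeps a score, initially zero. Whenever $X_t\in B$, it proceeds as follows.

- Draw a fair sign $\sigma_t$. Pull $i$ if $\sigma_t=1$, and pull $\psi(X_t)$ otherwise.
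- Round the reward to a Bernoulli variable $Z_t$ with that mean.
- Add $2s\sigma_tZ_t-2\varepsilon_j$ to the score.

The test *fails* as soon as the score is at most $-1/\varepsilon_j$. It *succeeds* if it has not failed after $T_j$ rounds of the game. Write $g^\psi(x)=g^{(\psi(x))}(x)$, and use a bar with subscript $B$ for a $P_X$-average over $B$. Each increment has mean $D-2\varepsilon_j$, where
$$
D=s\,\big(\bar g^\psi_B-\bar g^{(i)}_B\big).
$$

**Policy 1. Scanning Successive Elimination (SSE).** The capacity is $b=\lfloor S/(C_1\log n)\rfloor$. Start with $\mathcal L=\varnothing$.

1. For $m=1,\dots,\bar m$ (an *epoch*) and, within it, for $i=1,\dots,K$ (a *turn*), empty $\mathcal E$ and carry out step 2 for $j=1,\dots,m$.
2. (A *scan*.) Test each open bin of $\mathcal B_j$ once, in lexicographic order. Keep $b$ tests running as long as untested open bins remain, and wait until all tests have ended.
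   - If $j<m$, use the sign $-1$, and add $B$ to $\mathcal E$ when its test succeeds.
   - If $j=m$, use the sign $+1$, and set $\psi=i$ on $B$ when its test succeeds.
3. Whenever $X_t$ is not in a bin under test, pull $\psi(X_t)$.
4. If $b=0$, if a list is about to exceed $b$ entries, or if the last epoch has ended, stop testing and play $\psi$ from then on.

The state consists of the two lists, the indices $m,i,j$, a pointer into $\mathcal B_j$, and a bin and three counters for each running test. These are $O(b)$ integers of size $O(n)$. So SSE is an $S$-bit policy for a suitable absolute constant $C_1$. It does not use $\alpha$ or $\tau$.

**Theorem 5.1.** *Assume that $\alpha\beta\le d$ and $n\ge K\vee3$, and put $\nu=3+d/\beta$. There are constants $A\ge1$ and $C$ with the following property. If $h\in(0,1]$ satisfies*
$$
nh^{2\beta+d}\ge AK\log^\nu n,\qquad Sh^{d-\alpha\beta}\ge A\log^\nu n,\qquad nSh^{2\beta+2d}\ge K\tau\log n, \tag{5.1}
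$$
*then SSE has expected regret at most $Cnh^{\beta(1+\alpha)}$ on every machine in $\mathcal M_\tau$.*

The three conditions mirror those of Theorem 4.1. The third has a simple reading. About $\tau h^{-d}$ bins look tied, about $S/\log n$ of them can be watched at once, and each takes about $Kh^{-2\beta-d}$ rounds.

**Corollary 5.1.** *Assume that $\alpha\beta\le1$, $C_0\ge C_*$, $n\ge K\vee3$ and $S\ge1$. Define $H$ by (1.2). If $\alpha\beta=d$, omit its last term and assume that $S\ge A\log^\nu n$. Then*
$$
c\,nH^{\beta(1+\alpha)}\le\mathcal R_n(S,\tau)\le C\,nH^{\beta(1+\alpha)}(\log n)^C .
$$
*If $H$ equals the second or third term of (1.2), the same bounds hold for $\mathcal R^{\rm full}_n(S,\tau)$.*

*Proof.* Apply Theorem 4.1 with $h=H$. Apply Theorem 5.1 with $h=H(A\log^\nu n)^p$, where $p=1/(d-\alpha\beta)$ if $\alpha\beta<d$ and $p=1$ otherwise. If this $h$ exceeds $1$, the trivial bound $n$ suffices. ∎

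**Corollary 5.2.** *Assume that $\alpha\beta\le1$, $C_0\ge C_*$ and $n\ge K\vee 3$. Fix $\eta\in(0,1)$ and put $h=(\tau K\log n/(nS))^{1/(2\beta+2d)}$. If $h\le n^{-\eta}$ and the first two conditions of (5.1) hold, then both $\mathcal R_n(S,\tau)$ and $\mathcal R_n^{\rm full}(S,\tau)$ are of order*
$$
n\Big(\frac{\tau K\log n}{nS}\Big)^{\frac{\beta(1+\alpha)}{2\beta+2d}},
$$
*up to constants that may also depend on $\eta$. For fixed $K$ and $\tau>0$, this applies for all large $n$ when $S=\lceil n^\lambda\rceil$ and*
$$
\frac{d-\alpha\beta}{d+2\beta+\alpha\beta}<\lambda<\frac d{2\beta+d}.
$$

*Proof.* The third condition of (5.1) holds with equality, and $\eta h$ satisfies condition (c) of Theorem 4.1. The last statement follows by comparing exponents in (5.1). ∎

Outside this range we do not determine the logarithmic factors in general.

*Proof of Theorem 5.1.* Let $m^*$ be the largest integer with $2^{-m^*}\ge h$. We may assume that $m^*\ge1$, since otherwise the bound $n$ suffices. For $A$ large, (5.1) gives $m^*\le\bar m$ and $b\ge S/(2C_1\log n)\ge1$. For the analysis, we let the policy run beyond the horizon.

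Put $\Lambda=12\log n$. Say that a test of level $j$ *errs* if it succeeds although $D\le\varepsilon_j$, or fails although $D\ge\Lambda\varepsilon_j$. There are at most $4K2^{\bar md}\le4n$ tests. By Lemma A.1, the probability that some test errs is at most $8/n$.

Rounds after the first error therefore contribute at most $8$ to the expected regret. This is acceptable, because $nh^{\beta(1+\alpha)}\ge nh^{2\beta+d}\ge1$. In what follows we only consider rounds up to the first error.

*First part: Control of the gaps.* We show by induction that
$$
g^\psi\le2\Lambda\varepsilon_{m-1}\ \text{ during epoch }m,\qquad g^\psi\le2\Lambda\varepsilon_m\ \text{ at its end}. \tag{5.2}
$$
Initially $g^\psi\le1\le\varepsilon_0$. During epoch $m$, the rule $\psi$ is constant on each bin of level $m$. If it is replaced by $i$ on such a bin $B$, then $D>\varepsilon_m$, and so
$$
\sup_Bg^{(i)}\le\bar g^{(i)}_B+\varepsilon_m<\bar g^\psi_B .
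$$
This proves the first inequality in (5.2). It also shows that $\bar g_B^\psi$ and $\int g^\psi dP_X$ never increase.

If a bin of level $j$ enters $\mathcal E$, then the average of $g^{(i)}$ on it exceeds $\varepsilon_j$. Hence $g^{(i)}>0$ on the whole bin.

Now fix $B\in\mathcal B_m$, and let $i_B$ be an arm that is optimal at its center, so that $g^{(i_B)}\le\varepsilon_m$ on $B$. No bin containing $B$ enters $\mathcal E$ during the turn of $i_B$. Thus either $\psi=i_B$ on $B$ already, or $B$ is tested in that turn. At the end of the epoch, therefore,
$$
\sup_Bg^\psi\le\begin{cases}D+2\varepsilon_m&\text{if this test takes place and fails},\\ 2\varepsilon_m&\text{otherwise.}\end{cases} \tag{5.3}
$$
A failure implies $D<\Lambda\varepsilon_m$, which completes the induction.

Next, every bin $B$ tested at level $j$ satisfies
$$
g^{(i)}\le4\Lambda\varepsilon_{j-1}\quad\text{on }B. \tag{5.4}
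$$
This is trivial for $j=1$. For $j\ge2$, the parent $B'$ of $B$ was open in the previous scan, and its test failed. Hence $\bar g^{(i)}_{B'}\le\bar g^\psi_{B'}+\Lambda\varepsilon_{j-1}$, and (5.4) follows from (5.2). By (5.2) again, any arm that $\psi$ uses somewhere on $B$ also has gap at most $4\Lambda\varepsilon_{j-1}$ on all of $B$.

*Second part: Control of memory and time.* Let $\mathcal W_j=\mathcal W(4\Lambda\varepsilon_{j-1})$. By (3.1), at most $C\Lambda^\alpha2^{j(d-\alpha\beta)}$ bins of level $j$ are contained in $\mathcal W_j$. Since $m^*\le C\log n$ and $\nu\ge2+\alpha$, the second condition of (5.1) gives, for $A$ large,
$$
\sum_{j\le m^*}\#\{B\in\mathcal B_j:B\subset\mathcal W_j\}\le C(\log n)^{1+\alpha}h^{\alpha\beta-d}\le b. \tag{5.5}
$$

Call a test *decisive* if $D>\varepsilon_j$. In a decisive test, the challenger (if $s=-1$) or the incumbent (if $s=1$) has a positive gap on the whole bin. By (5.4) and the sentence following it, the bin lies in $\mathcal W_j$. Only decisive tests add bins to the lists. So by (5.5), neither list overflows during epochs $1,\dots,m^*$.

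On any open bin of level $j$, two different arms have gaps at most $4\Lambda\varepsilon_{j-1}$. Each point of the bin is therefore a tie or lies in $\mathcal W_j$. For $j\le m^*$, it follows that a scan has at most $C(\tau2^{jd}+b)$ tests, of which at most $b$ are decisive.

A decisive test lasts at most $T_j$ rounds. By Lemma A.1, any other test lasts at most $C2^{j(2\beta+d)}$ rounds on average. Moreover, $b$ tests are running until the last one has started, and the scan ends at most $T_j$ rounds later. So the length of a scan is at most $T_j$ plus $1/b$ times the total duration of its tests.

Sum over scans and turns. Given the past, the expected number of rounds of epoch $m\le m^*$, counted up to the first error, is at most
$$
t_m:=CK\big(T_m+\tau2^{m(2\beta+2d)}/b\big)\le Cn\,2^{-(m^*-m)(2\beta+d)}. \tag{5.6}
$$
The inequality uses the first and third conditions of (5.1).

*Third part: Regret of the incumbent.* Given the past, the expected regret of a round is at most $\int g^\psi dP_X$ plus the integral of $g^{(i)}$ over the bins under test. We bound the sum of the first terms here.

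For $1\le m\le m^*$, let $\Omega_m$ be the event that epoch $m$ ends with no error so far. Let $F_m$ equal $\int g^\psi dP_X$ at that time on $\Omega_m$, and $0$ otherwise. Put $F_0=1$.

For $B\in\mathcal B_m$, let $v_B$ be the smallest positive integer such that $g^\psi\le v_B\varepsilon_m$ on $B$ at the end of the epoch. By (5.3) and Lemma A.1(ii),
$$
\mathbb P(\Omega_m,\ v_B>u+2)\le e^{-u/6}\qquad(u\ge3).
$$
Also, $\int_Bg^\psi dP_X\le v_B\varepsilon_mP_X(B\cap\mathcal W(v_B\varepsilon_m))$. Summing over $B$ and using (3.1), we obtain
$$
\mathbb EF_m\le C\sum_{v\ge1}e^{-v/6}(v\varepsilon_m)^{1+\alpha}\le C\varepsilon_m^{1+\alpha}.
$$
Since $\int g^\psi dP_X$ never increases, the incumbent contributes at most
$$
\sum_{m=1}^{m^*}t_m\,\mathbb EF_{m-1}+n\,\mathbb EF_{m^*}\le Cn2^{-m^*\beta(1+\alpha)}\le Cnh^{\beta(1+\alpha)} .
$$
Here we used (5.6) and $2\beta+d>\beta(1+\alpha)$.

*Fourth part: Regret of the challengers.* In a scan of level $j$, each bin is under test for at most $T_j$ rounds. By (5.4) and (3.1), the scan costs at most $CT_j(\Lambda\varepsilon_j)^{1+\alpha}$. This quantity grows geometrically in $j$, so all scans together cost at most
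$$
CKT_{\bar m}(\Lambda\varepsilon_{\bar m})^{1+\alpha}\le Cn(\Lambda\varepsilon_{\bar m})^{1+\alpha}.
$$
Finally, $KT_{\bar m+1}>n$ and the first condition of (5.1) give $2^{-\bar m(2\beta+d)}\le Ch^{2\beta+d}(\log n)^{1-\nu}$. As $\nu-1=(2\beta+d)/\beta$, this means that $\Lambda\varepsilon_{\bar m}\le Ch^\beta$. The challengers therefore also contribute at most $Cnh^{\beta(1+\alpha)}$. ∎

## Appendix: Technical lemma

The rule $\psi$ does not change on a bin while that bin is under test. Hence, given the past at the start of a test, its increments are i.i.d., have mean $D-2\varepsilon_j$, and lie in an interval of length $4$.

**Lemma A.1.** *Given the past at the start of a test of level $j$, the following hold.*

*(i) If $D\le\varepsilon_j$, the test succeeds with probability at most $2n^{-2}$, and its expected duration is at most $5\underline c^{-1}2^{j(2\beta+d)}$ rounds.*

*(ii) If $D\ge u\varepsilon_j$ with $u\ge3$, the test fails with probability at most $e^{-u/6}$.*

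*Proof.* (i) Imagine that the score is continued for all $T_j$ rounds, and let $N_B$ be the number of increments. Put $n_0=64\cdot2^{2j\beta}\log n$. Since $\mathbb EN_B\ge2n_0$, Chernoff's bound gives $\mathbb P(N_B<n_0)\le e^{-n_0/4}\le n^{-2}$.

If $N_B\ge n_0$, then $N_B\varepsilon_j^2\ge64\log n$. Success then requires the final score to exceed its mean by at least $N_B\varepsilon_j-1/\varepsilon_j\ge N_B\varepsilon_j/2$. By Hoeffding's inequality, this has probability at most $\exp(-N_B\varepsilon_j^2/32)\le n^{-2}$.

For the duration, note that the score drifts by at most $-P_X(B)\varepsilon_j$ per round, and ends at or above $-(1/\varepsilon_j+2+2\varepsilon_j)$. Wald's identity and $\varepsilon_j\ge2^{-j\beta}$ give the stated bound.

(ii) The increments have mean $\mu=D-2\varepsilon_j\ge u\varepsilon_j/3$. By Hoeffding's lemma, $\exp(-\mu\cdot\text{score}/2)$ is a nonnegative supermartingale started at $1$. Ville's inequality then bounds the probability that the score ever reaches $-1/\varepsilon_j$ by $\exp(-\mu/(2\varepsilon_j))\le e^{-u/6}$. ∎
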